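# Uniform Sample Compression for Regression: Quadratic and Superpolynomial Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two lower bounds on approximate sample compression for regression with the $\ell_\infty$ loss. First, for every accuracy below $1/2$ and every fixed scale, however small, there are classes of fat-shattering dimension at most $d$ for which every scheme must retain $\Omega(d^2/\log^2 d)$ examples. This holds for realizable samples, arbitrary reconstruction functions, and any bounded amount of side information. The regression analogue of the sample compression conjecture therefore fails by a polynomial factor for $\ell_\infty$, although it holds at fixed accuracy for every finite $p$. Second, if the dimension is measured on the sample being compressed, then $2^{\Omega(\sqrt d)}$ examples can be necessary. The exponential upper bound of Attias, Hanneke, Kontorovich and Sadigurschi holds in this form, so in this form it cannot be made polynomial. This contrasts with the recent near-quadratic bound for binary classification.

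## 1 Introduction

A sample compression scheme keeps a few examples of a labeled sample and recovers from them a predictor that fits the whole sample [14]. The sample compression conjecture [8, 21] asserts that $O(d)$ examples suffice for every binary class of VC dimension $d$. Moran and Yehudayoff [17] proved that $2^{O(d)}$ suffice, and Cai et al. [6] recently reduced this to $O(d^2\log^2 d)$.

For real-valued classes, learnability is governed by the fat-shattering dimension, and the reconstruction is allowed an excess loss of $\alpha$ [7]. Hanneke, Kontorovich and Sadigurschi [10] constructed such schemes for realizable $\ell_\infty$ regression. Attias, Hanneke, Kontorovich and Sadigurschi [4] extended them to agnostic $\ell_p$ regression for all $p\in[1,\infty]$. Both bounds are exponential in the dimension. The latter paper singles out this dependence as a major open question, and asks whether a linear bound holds for $\ell_2$. Zhang, Yang and Wang [22] obtained linear dependence for every finite $p$. Their scheme gives up on a small fraction of the sample, so it says nothing about $p=\infty$. That remaining case, in which every example must be fitted, is the direct counterpart of the binary problem.

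**Main results.** We show that linear dependence is impossible for $p=\infty$. For each fixed scale $\gamma>0$ and every $\alpha<1/2$, some classes with $\mathrm{fat}(\mathcal F,\gamma)\le d$ require $\Omega_\gamma(d^2/\log^2 d)$ retained examples (Theorem 6). Since $\gamma$ is arbitrary, no choice of scale as a function of $\alpha$ restores a linear bound.

Attias, Hanneke and Ramaswami [5] asked whether compression in terms of the fat-shattering dimension reduces to binary compression. By Theorem 6, a reduction that preserves size up to a factor depending on $\alpha$ would refute the binary conjecture. It would also show that the bound of [6] is optimal up to logarithms.

We then consider the *empirical* dimension, that of the class restricted to the sample. The weak-learning and sparsification steps of [4, 10] involve only this restriction. So do the applications of Sauer's lemma and $\varepsilon$-nets in [6]. We prove that samples of empirical fat-shattering dimension at most $d$ can require $2^{\Omega_\gamma(\sqrt d)}$ examples (Theorem 9). Any polynomial bound for regression must therefore exploit the behavior of the class outside the sample.

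We do not settle the binary conjecture. We also leave open whether a polynomial upper bound holds in terms of the fat-shattering dimension on the whole domain.

**Related work.** Hanneke and Shaeiri proved a quadratic lower bound for *stable* binary schemes [11] and an exponential one for *proper* schemes [12]. Our bounds impose neither restriction. Learnable partial and multiclass classes may have no bounded scheme at all [2, 19]. Filling in the undefined values of a partial class with $1/2$ transfers this to regression, but only at scales above $1/4$. At small scales bounded schemes always exist [1, 10].

Our construction uses Otto's finite groups without short coset cycles [18]. Section 3.1 builds a digraph without short cycles in which every $k$ vertices have a common out-neighbor. Such digraphs were first constructed by Anbalagan et al. [3]. Changing the target in a way that the chosen examples cannot detect is also the strategy of [11]. The random radii in Section 5 are borrowed from low-diameter decompositions [13].

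| Problem setup | Dimension $d$ | Compression size | Reference |
|---|---|---|---|
| Binary classification | VC | $O(d^2\log^2 d)$ | [6] |
| $\ell_p$ regression, $p<\infty$ | fat-shattering | $O(d)$ | [22] |
| $\ell_\infty$ regression | fat-shattering, also empirical | $2^{O(d)}$ | [4, 10] |
| $\ell_\infty$ regression | fat-shattering | $\Omega(d^2/\log^2 d)$ | This work |
| $\ell_\infty$ regression | empirical fat-shattering | $2^{\Omega(\sqrt d)}$ | This work |

*Table 1: Dependence on the dimension. Regression schemes are $\alpha$-approximate, with $\alpha$, $p$ and the scale fixed.*

## 2 Preliminaries

**Approximate sample compression schemes.** A $(k,b)$-*scheme* consists of two maps. The first sends a sample $S$ to a sequence of at most $k$ of its examples and a string of at most $b$ bits. The second sends this message to an arbitrary function $f_S:\mathcal X\to\mathbb R$. The scheme is $\alpha$-*approximate on $S$* for $\mathcal F\subseteq[0,1]^{\mathcal X}$ if
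$$\max_{(z,y)\in S}|f_S(z)-y|\le\inf_{f\in\mathcal F}\max_{(z,y)\in S}|f(z)-y|+\alpha .$$
All our samples are realizable, so the lower bounds apply to agnostic schemes as well.

**Complexity measures.** Points $z_1,\dots,z_m$ are $\gamma$-*shattered* if there are reals $\theta_i$ such that, for every $\xi\in\{\pm1\}^m$, some $f_\xi\in\mathcal F$ has $\xi_i(f_\xi(z_i)-\theta_i)\ge\gamma$ for all $i$. The largest such $m$ is $\mathrm{fat}(\mathcal F,\gamma)$. We write $\mathcal F|_S$ for the restriction to the points of $S$.

We construct $[-1,1]$-valued classes and then apply $f\mapsto(1+f)/2$. Thus we must bound the dimension at scale $2\gamma$, and show that the signs of the labels cannot be recovered. For uniformly random $\xi$, a $2\gamma$-shattered set $Z$ of size $m$, and a finite $\mathcal P\subseteq[-1,1]^m$,
$$\mathbb E\,\langle\xi,f_\xi|_Z\rangle\ge2\gamma m,\qquad \mathbb E\max_{q\in\mathcal P}\langle\xi,q\rangle\le\sqrt{2m\ln|\mathcal P|}.\tag{1}$$
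The second inequality is Massart's lemma [16]. Throughout, $\varepsilon=\gamma/6$ and $\tau=\lceil1/\varepsilon\rceil$.

**Chordal graphs and acyclic groups.** A graph is *chordal* if it has no induced cycle of length at least 4. A finite chordal graph has a *clique tree* [9]. This is a tree on its maximal cliques in which the nodes containing any given vertex form a subtree. For a tree edge $BB'$, the set $B\cap B'$ meets every path between vertices belonging to nodes on opposite sides of the edge.

For a set $A$ of generators of a group $\Gamma$, let $\Gamma[A]$ be the subgroup they generate.

**Theorem 1 (Otto [18]).** *For every finite set $E$ and every $N\ge3$, there is a finite group $\Gamma$, generated by distinct involutions indexed by $E$, with the following properties.*

1. *$\Gamma[A]\cap\Gamma[A']=\Gamma[A\cap A']$ for all $A,A'\subseteq E$.*
2. *Let $C_1,\dots,C_n$, with $3\le n\le N$, be left cosets of subgroups of the form $\Gamma[A]$. If every two cyclically consecutive cosets intersect, then some three cyclically consecutive cosets have a common element.*

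These two properties spell out that $\Gamma$ has no coset cycles of length at most $N$.

## 3 Samples That Cannot Be Compressed

Both lower bounds use the same construction. There is one sample for each element of a finite group. For any $k$ positions in a sample, some subgroup preserves the examples there and scrambles labels elsewhere.

Fix $k\ge2$, $b\ge0$, and integers $r^*\ge2$ and $L$, to be chosen in Sections 4 and 5.

### 3.1 Colors

Let $\ell=(k+1)r^*$. A *color* is a map $x$ from the words over $[k]$ of length at most $\ell$ to $[k^{\ell+1}]$, whose value at the empty word occurs nowhere else. In other words, it is a labeled $k$-ary tree with a unique root label. Let $V$ be the set of colors and $\omega=|V|$.

For $0\le r\le\ell$, write $w\preceq_r x$ if some word $\sigma$ with $|\sigma|\le r$ satisfies
$$x(\sigma\sigma')=w(\sigma')\quad\text{whenever }|\sigma'|\le\ell-r.$$
Write $w\prec_r x$ if $\sigma$ can be taken nonempty. The *$r$-type* of $w$ is its restriction to words of length at most $\ell-r$. We use four properties.

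- **(C1)** Both relations grow with $r$. The relation $\preceq_r$ is reflexive and $\prec_r$ is irreflexive. If $w\preceq_r w'\preceq_{r'}x$ and $r+r'\le\ell$, then $w\preceq_{r+r'}x$, strictly if either step is strict. To see this, concatenate the two words.
- **(C2)** Any $k+1$ colors can be ordered so that $w\prec_{r^*}x$ implies that $w$ comes before $x$. A cycle would contradict (C1).
- **(C3)** Whether $w\preceq_r x$, and whether $w\prec_r x$, depend on $w$ only through its $r$-type. For fixed $x$, at most $k^{r+1}$ types qualify.
- **(C4)** For every $T\in V^k$ there is a color $x_T$ with $w\prec_1x_T$ for all entries $w$ of $T$. To build it, truncate the $k$ trees by one level and attach them to a root with a fresh label.

Fix such an $x_T$ for each $T$. It is not an entry of $T$. Let $W_T$ consist of $x_T$ and the entries of $T$.

### 3.2 The samples

Choose $s$ so large that $\eta=\omega^k2^{(1-s)/2}$ satisfies
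$$(\omega s+1)^k\,2^{b+1}\,\eta<1.\tag{2}$$
Let $E$ be the disjoint union of sets $E_T$ of size $2^s$, one for each $T\in V^k$. Take $\Gamma$ from Theorem 1, with $N$ given by Lemma 4 below. Let $\Gamma_w$ be generated by the sets $E_T$ with $w\in W_T$.

Define a graph $G$ whose vertices are the pairs $(w,g\Gamma_w)$. Two distinct vertices are adjacent if their cosets intersect. The vertex $(w,g\Gamma_w)$ has color $w$, and we apply $\preceq_r$ and $\prec_r$ to vertices through their colors. Adjacent vertices have different colors. The *bag* of $g\in\Gamma$ is the clique
$$B(g)=\{(w,g\Gamma_w):w\in V\}.$$

Next we choose labels $\lambda_x:\Gamma\to\{\pm1\}^s$. Let $\Gamma^x$ be generated by the sets $E_T$ with $x_T\ne x$. Give $\lambda_x$ an independent uniform value on each left coset of $\Gamma^x$.

By Theorem 1(1), $\Gamma[E_T]\cap\Gamma^{x_T}$ is trivial. So the values of $\lambda_{x_T}$ on a left coset of $\Gamma[E_T]$ are independent, and there are at least $2^s$ of them. The expected sum of their squared relative frequencies is at most $2^{1-s}$. Hence the expected largest frequency is at most $2^{(1-s)/2}$. Averaging over cosets and summing over $T$, we can fix the labels so that:

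- **(P)** For every $T$, a function that is constant on left cosets of $\Gamma[E_T]$ agrees with $\lambda_{x_T}$ on at most an $\eta$ fraction of $\Gamma$.

For a vertex $v$ of color $x$, write $\lambda_v=\lambda_x$. The domain $\mathcal X$ consists of the pairs $(v,u)$, where $v$ is a vertex and $u$ is a $\pm1$ string of length less than $s$. For $\lambda\in\{\pm1\}^s$, put
$$\lambda\langle u\rangle=\begin{cases}\text{the symbol following }u\text{ in }\lambda,&\text{if }u\text{ is a prefix of }\lambda,\\0,&\text{otherwise.}\end{cases}$$
The sample of $g$ is
$$S_g=\bigl\{\bigl((v,u),\ \lambda_v(g)\langle u\rangle\bigr):v\in B(g),\ u\text{ a proper prefix of }\lambda_v(g)\bigr\}.$$

**Lemma 2.** *No $(k,b)$-scheme recovers the signs of all labels in all the samples $S_g$.*

*Proof.* An example of $S_g$ is specified by its *address*, consisting of its color and its prefix length. Fix a list of at most $k$ addresses and a bit string. Choose $T$ containing the listed colors.

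As $g$ ranges over a left coset of $\Gamma[E_T]$, the vertices of $B(g)$ with colors in $W_T$ stay fixed. So do the strings $\lambda_w(g)$ for $w\ne x_T$. Hence the message, the reconstructed function $f$, and the vertex $v$ of color $x_T$ all stay fixed.

If $f$ has the correct signs on $S_g$, then $\lambda_{x_T}(g)$ can be read off from $f(v,\cdot)$, one symbol at a time. By (P), this choice of addresses and bits serves at most an $\eta$ fraction of $\Gamma$. By (2), all choices together do not serve all of $\Gamma$. ∎

**Lemma 3.** *The graph $G$ has no induced cycle of length between $4$ and $N$, and every clique lies in a bag. If $g\ne g'$, the colors in $B(g)\cap B(g')$ all belong to one set $W_T$. If $\lambda_x(g)\ne\lambda_x(g')$, we can choose this $T$ with $x_T=x$.*

*Proof.* Theorem 1(2) gives a chord in every such cycle. It also shows that three pairwise intersecting cosets have a common element. A nonempty intersection of cosets is a coset of the same kind, so induction extends this to any number of cosets.

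Let $W$ be the set of colors in $B(g)\cap B(g')$. By Theorem 1(1), $g^{-1}g'$ lies in the subgroup generated by the sets $E_T$ with $W\subseteq W_T$. Since $g\ne g'$, such a $T$ exists. If none has $x_T=x$, then $g^{-1}g'\in\Gamma^x$ and the labels agree. ∎

### 3.3 Passing to a tree

It remains to extend each $S_g$ to a function $f_g$ on all of $\mathcal X$ while keeping the dimension small. We define $f_g$ using short paths in $G$.

Fix a positive integer $a$, the *horizon*. A *route* from $g$ to $v$ is an induced path with at most $a$ edges from a vertex of $B(g)$ to $v$. A single vertex counts as a path. A *cut* is a vertex set that avoids $v$ and meets every route. If $v\in B(g)$, there are no cuts.

We also let $g$ make a *guess* at the label string of $v$.

- If $v\in B(g)$, the guess is $\lambda_v(g)$.
- Otherwise, suppose some route has a next-to-last vertex $y\not\prec_1v$. Take the first such $y$ in a fixed order, and guess $\lambda_v(g')$ for any $g'$ with $y\in B(g')$. By Lemma 3, the choice of $g'$ does not matter.
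- In the remaining case there is no guess.

An induced subgraph $A$ is *faithful* for $(g,v)$ if the following holds. Among the induced paths of $G$ that end at $v$ and start in $B(g)$ or on a route, those lying in $A$ are exactly those with at most $a$ edges.

**Lemma 4 (Random horizon).** *There are $N$ and a finitely supported distribution $\mu$ on horizons, depending only on $\omega,L,\varepsilon$, with the following property. Take at most $L$ group elements and at most $L$ vertices. For each $a$ in the support of $\mu$ there is a chordal induced subgraph $A_a$ containing their bags and these vertices. Moreover, for each given pair $(g,v)$, the graph $A_a$ is faithful with probability at least $1-\varepsilon$ over $a\sim\mu$.*

The proof is in Appendix A.

Consider a clique tree of $A_a$. Using Lemma 3, attach to each node a group element whose bag contains it. Distinct nodes receive distinct elements, since they are maximal cliques. Each given bag $B(g)$ is a node, and its element is $g$.

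For a tree path $B_0=B(g),B_1,\dots,B_t$, write $g_i$ for the element attached to $B_i$, and set
$$U_i=B_{i-1}\cap B_i,\qquad \beta(v)=\min\{i:v\in B_i\}.$$
A vertex $v\in B_t$ lies in $U_i$ exactly when $\beta(v)<i\le t$. Call it *flipped* if $\lambda_v(g_{\beta(v)})\ne\lambda_v(g_t)$. For each flipped $v$, fix an index $i(v)>\beta(v)$ with $\lambda_v(g_{i(v)-1})\ne\lambda_v(g_{i(v)})$.

**Lemma 5.** *Every $U_i$ has at most $k+1$ vertices. For $v\in B_t$ the following hold, where (1) and (2) assume faithfulness for $(g,v)$.*

1. *A set avoiding $v$ is a cut if and only if it contains one of $U_1,\dots,U_{\beta(v)}$.*
2. *If $\beta(v)\ge1$, the next-to-last vertices of routes form a cut contained in $U_{\beta(v)}$. Whenever the guess exists, it equals $\lambda_v(g_{\beta(v)})$.*
3. *If $v$ is flipped, then $y\prec_1v$ for all $y\in U_{i(v)}\setminus\{v\}$. If $v'\ne v$ is also flipped and $i(v)\le i(v')$, then $v\prec_1v'$ and $i(v)\le\beta(v')$.*

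*Proof.* The size bound follows from Lemma 3.

(1) Each listed $U_i$ separates $B_0$ from $v$. If a set contains none of them, choose $y_i\in U_i$ outside it. The walk $y_1,\dots,y_{\beta(v)},v$ contains an induced path with the same ends. This is a route that misses the set.

(2) Every route meets $U_{\beta(v)}$ in a neighbor of $v$. Since the route is induced, that neighbor is its next-to-last vertex. It lies in $B(g_{\beta(v)})$, which identifies the guess.

(3) The first statement is Lemma 3. Since $v\in U_{i(v')}$, it gives $v\prec_1v'$. By (C1) we then have $v'\not\prec_1v$, so $v'\notin U_{i(v)}$. ∎

Finally, we record a counting observation. Let $Z\subseteq\mathcal X$ and $\psi\in\{0,1/\tau,\dots,1\}$.

- **(D)** The values $\psi\cdot\lambda\langle u\rangle$ at all points $(v,u)\in Z$ over one vertex $v$ are determined by $\psi$, one point of $Z$, and one symbol from $\{-1,0,1\}$.

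Indeed, record the longest such $u$ that is a prefix of $\lambda$, together with the next symbol. If there is none, record any point over $v$ and the symbol $0$.

## 4 A Near-Quadratic Lower Bound

**Theorem 6.** *For every $\gamma\in(0,1/2)$ there is a constant $C$ such that, for all $k\ge2$ and $b\ge0$, some finite class $\mathcal F\subseteq[0,1]^{\mathcal X}$ satisfies*
$$\mathrm{fat}(\mathcal F,\gamma)\le C\sqrt k\,\ln k$$
*and has no $\alpha$-approximate $(k,b)$-scheme for any $\alpha<1/2$. This holds already for realizable samples with labels in $\{0,1\}$.*

Solving for $k$ gives the bound $\Omega_\gamma(d^2/\log^2d)$.

**Remark.** One countable class works for all $b$. Place the finite classes on disjoint domains and extend their functions by $1/2$. Two points from different domains cannot be shattered, because no function differs from $1/2$ at both. Within one domain, the extra constant function raises the dimension by at most one.

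**Proof overview.** The function $f_g$ multiplies its guess by a confidence factor, which must vanish where there is no guess. Each cut creates a region of low confidence, and we must keep the union of these regions simple.

We discard a region unless every later cut stays close to it, in the sense of $\preceq_r$. The oldest surviving region then contains all the others once its radius is tripled. Confidence depends logarithmically on the radius, so tripling changes it by only $1/\tau$.

Describing one region could still take $k$ colors. We therefore use only a random $k^{-1/2}$ fraction of the vertices. A region then takes about $\sqrt k$ colors to describe, and about $\sqrt k$ vertices become exceptional.

**The class.** Set
$$r^*=3^{\tau+1},\qquad n=\lceil2\sqrt k/\varepsilon\rceil,\qquad h=\Bigl\lceil\sqrt k\,\ln\frac{k+\tau+2}{\varepsilon}\Bigr\rceil,\qquad H=(2\tau+1)h.$$
Let $m=\lceil C\sqrt k\ln k\rceil\ge H$, where $C=C(\gamma)$ is large, and let $L=2^m$.

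*Mark* each vertex independently with probability $k^{-1/2}$. Call a set *light* if it has at most $n$ marked vertices. By Markov's inequality, a fixed set of at most $k+1$ vertices is light with probability at least $1-\varepsilon$. This remains true if we condition on one vertex being marked and some others being unmarked.

A marked vertex $y$ is *$r$-linked* to $v$ if two conditions hold:

- $y\prec_rv$;
- some induced path from $y$ to $v$ has at most $a$ edges, and all its vertices $y'\ne v$ are marked and satisfy $y\preceq_ry'$.

Call $v$ *$r$-dead* for $g$ if there is a light cut whose marked vertices are all $r$-linked to $v$. Let $\psi(v)$ be the fraction of $j\in[\tau]$ for which $v$ is not $3^j$-dead. Define
$$F_g(v,u)=\psi(v)\cdot\lambda\langle u\rangle,$$
where $\lambda$ is the guess. If there is no guess, set $F_g(v,u)=0$. Let $f_g=\mathbb E\,F_g$, averaging over $a\sim\mu$ and the marks.

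Vertices of $B(g)$ are never dead, so $f_g$ realizes $S_g$. By Lemma 2, it remains to bound the dimension of $\{f_g:g\in\Gamma\}$.

Suppose that a set $Z$ of $m$ points is $2\gamma$-shattered by functions $f_{g_\xi}$. Apply Lemma 4 to the elements $g_\xi$ and the vertices of $Z$. For each $a$, fix a clique tree of $A_a$. For each vertex of $Z$, also fix a node containing it, its *home*. None of these choices depends on the marks.

Along a tree path from $B(g)$, let $Q_i$ be the set of marked vertices of $U_i$. Write $Q\preceq_rQ'$ if every $y\in Q$ satisfies $y\preceq_ry'$ for some $y'\in Q'$. Write $Q\prec_rv$ if every $y\in Q$ satisfies $y\prec_rv$. These relations compose as in (C1).

**Lemma 7.** *If $A_a$ is faithful for $(g,v)$, then $v$ is $r$-dead if and only if some $i\in[\beta(v)]$ satisfies*
$$U_i\text{ is light},\qquad Q_i\prec_rv,\qquad Q_i\preceq_rQ_j\ \text{ for all }i<j\le\beta(v).\tag{3}$$

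*Proof.* Take a cut showing that $v$ is dead, and remove the vertices that lie on no route. It is still a cut, so it contains some $U_i$. The linking path of each $y\in Q_i$ lies in $A_a$ by faithfulness. It meets each $U_j$ with $i<j\le\beta(v)$ at a vertex other than $v$. This gives (3).

Conversely, assume (3). The vertices of $U_i$ that lie on routes form a light cut. For a marked $y$ in this cut, choose $y_j\in Q_j$ with $y\preceq_ry_j$. The walk $y,y_{i+1},\dots,y_{\beta(v)},v$ contains an induced path from $y$ to $v$. By faithfulness, that path has at most $a$ edges. ∎

Let $\tilde\psi$ be defined like $\psi$, with (3) as the meaning of "dead". Put
$$\tilde F_g(v,u)=\tilde\psi(v)\cdot\lambda_v(g_{\beta(v)})\langle u\rangle.$$
For a faithful pair with a guess, $\tilde F_g=F_g$ over $v$. For a faithful pair without a guess, every marked next-to-last vertex is $1$-linked to $v$. Both functions then vanish whenever $U_{\beta(v)}$ is light. Hence, for each $z\in Z$ and each $g=g_\xi$,
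$$\mathbb E\,|F_g(z)-\tilde F_g(z)|\le3\varepsilon.\tag{4}$$
From now on, "dead" refers to (3).

**Lemma 8.** *Fix $a$, a node $B^*$, and $Z'\subseteq Z$. There is a set $\mathcal P\subseteq[-1,1]^{Z'}$, depending on the marks but not on $\xi$, with*
$$\ln|\mathcal P|\le K:=\tau\ln\bigl(1+(1+mk^{r^*+1})^n\bigr)+H\ln\frac{3e(\tau+1)m}{H}$$
*and the following property. Suppose the tree paths from $B(g_\xi)$ to the homes of $Z'$ all pass through $B^*$. Then, with probability at least $1-2\varepsilon$, some member of $\mathcal P$ is within $\varepsilon$ of $\tilde F_{g_\xi}$ at every point of $Z'$.*

*Proof.* Let $B_0=B(g_\xi),\dots,B_t=B^*$ be the common part of the paths. For a vertex $v\notin B^*$ of $Z'$, continue the path toward its home. Then $\beta(v)>t$, and the continuation does not depend on $\xi$. Note that
$$(1-k^{-1/2})^h\le\varepsilon':=\varepsilon/(k+\tau+2).$$

*Step 1: flipped vertices.* Order the flipped vertices of $B^*$ by $i(\cdot)$, and let $v_0$ be the first marked one. Declare the flipped vertices up to $v_0$ exceptional, or all of them if $v_0$ does not exist. With probability at least $1-\varepsilon'-\varepsilon$, there are at most $h$ of these, and $U_{i(v_0)}$ is light if $v_0$ exists.

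Put $i=i(v_0)$. Lemma 5(3) gives $Q_i\preceq_1\{v_0\}$, and $v_0\in Q_j$ for $i<j\le t$. Every later flipped $v$ has $v_0\prec_1v$ and $\beta(v)\ge i$. So $v$ is $2$-dead, and $\tilde\psi(v)=0$.

Consequently, for every nonexceptional $v\in B^*$, we may replace $\lambda_v(g_{\beta(v)})$ by $\lambda_v(g_t)$ without changing $\tilde F_{g_\xi}$. After this replacement, no nonexceptional vertex of $Z'$ has a label string that depends on $\xi$.

*Step 2: the oldest surviving cut.* Fix $r\in\{3,3^2,\dots,3^\tau\}$. Let $i^*$ be the least $i\in[t]$ such that $U_i$ is light and $Q_i\preceq_{2r}Q_j$ for all $i<j\le t$. If it exists, put $Q^*=Q_{i^*}$. Call $v$ *$r$-covered* if at least one of the following holds:

- (3) holds with some $i>t$;
- $Q^*$ exists, $Q^*\prec_{3r}v$, and $Q^*\preceq_{3r}Q_j$ for all $t<j\le\beta(v)$.

We claim that, apart from a few further exceptional vertices,
$$r\text{-dead}\ \Longrightarrow\ r\text{-covered}\ \Longrightarrow\ 3r\text{-dead}.\tag{5}$$

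For $v\notin B^*$ there are no exceptions. If (3) holds with $i\le t$, then $i^*$ exists and $i^*\le i$. Thus $Q^*\preceq_{2r}Q_i$, and composing relations shows that $v$ is covered. The second implication follows directly from the definition of $i^*$.

*Step 3: the first implication for $v\in B^*$.* Order the vertices of $B^*$ by $\beta$, with a fixed rule for ties. Whether $v$ is $r$-dead depends only on the marks of vertices with smaller $\beta$. So, as we reveal the marks in this order, each $r$-dead vertex is marked with conditional probability $k^{-1/2}$.

Let $v_1$ be the first marked $r$-dead vertex. Declare the $r$-dead vertices before it exceptional, or all of them if $v_1$ does not exist. Except with probability $\varepsilon'$, there are at most $h$ of these.

Let $i_1$ witness (3) for $v_1$. Since $v_1\in Q_j$ for $\beta(v_1)<j\le t$, we have
$$Q_{i_1}\preceq_rQ_j\quad\text{for all }i_1<j\le t.$$
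In particular, $i^*$ exists and $i^*\le i_1$.

Now let $v$ be an $r$-dead vertex that is not before $v_1$, with witness $i$. If $i<i_1$, then (3) gives $Q_i\preceq_rQ_j$ for $i<j\le i_1$, because $i_1\le\beta(v_1)\le\beta(v)$. Composing through $Q_{i_1}$ gives $Q_i\preceq_{2r}Q_j$ for all $i<j\le t$. So $i^*\le i$ whether or not $i<i_1$. Therefore $Q^*\preceq_{2r}Q_i\prec_rv$, and $v$ is covered.

*Step 4: the second implication for $v\in B^*$.* A covered vertex with $\beta(v)\ge i^*$ is $3r$-dead, with witness $i^*$. Any other covered vertex lies in $U_{i^*}\cap B^*$. It also satisfies $y\prec_{r^*}v$ for every marked $y$ in that set.

The sets $U_i\cap B^*$ for $i\le t$ are nested, so at most $k+1$ distinct nonempty sets occur. Order each of them as in (C2), independently of the marks. Except with probability $(k+1)\varepsilon'$, each one of size at least $h$ has a marked vertex among its last $h$. The remaining covered vertices come after every marked vertex, so there are at most $h$ of them. Declare them exceptional.

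*Step 5: counting.* The total failure probability is at most $\varepsilon+(1+\tau+k+1)\varepsilon'=2\varepsilon$. Otherwise there are at most $H$ exceptional vertices. For every other vertex, summing (5) over the $\tau$ radii shows that the fraction at which it is not covered is within $1/\tau\le\varepsilon$ of $\tilde\psi(v)$.

By (C3), being $r$-covered depends on $\xi$ only through the $3r$-types of the at most $n$ vertices of $Q^*$. Each type must be among the at most $mk^{r^*+1}$ types related to a vertex of $Z$. Otherwise $Q^*$ covers nothing and can be treated as nonexistent. This gives the first term of $K$.

By (D), the exact values over the exceptional vertices have at most
$$\sum_{j\le H}\binom mj(3\tau+3)^j\le\bigl(3e(\tau+1)m/H\bigr)^H$$
possibilities. This gives the second term. ∎

*Proof of Theorem 6.* Fix $a$ and take the smallest subtree containing all homes. Call its homes and branching nodes *special*. There are at most $2m$ special nodes.

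The node of this subtree nearest to $B(g_\xi)$ is either special or lies between two consecutive special nodes. So there are special nodes $B',B''$, possibly equal, such that every home is reached from $B(g_\xi)$ through one of them. The resulting partition of $Z$ depends only on the pair $B',B''$.

Apply Lemma 8 to both parts. Take the union of the product families over all such pairs, and add the zero vector. This gives a family $\mathcal P\subseteq[-1,1]^Z$, independent of $\xi$, with
$$\ln|\mathcal P|\le2K+\ln(5m^2)=O_\gamma\bigl(\sqrt k\,\ln k\,\ln C\bigr).$$
For $C$ large enough, this is at most $\varepsilon^2m/2$.

For each $\xi$, the vector $\tilde F_{g_\xi}|_Z$ is uniformly within $\varepsilon$ of $\mathcal P$ with probability at least $1-4\varepsilon$. Combining this with (1) and (4),
$$2\gamma m\le3\varepsilon m+4\varepsilon m+\varepsilon m+\varepsilon m=\tfrac32\gamma m.$$
This contradiction shows that no $m$ points are shattered. ∎

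## 5 A Superpolynomial Lower Bound in the Empirical Dimension

**Theorem 9.** *For every $\gamma\in(0,1/2)$ there is a constant $C$ such that the following holds for all $k\ge2$ and $b\ge0$. There are a finite class $\mathcal F\subseteq[0,1]^{\mathcal X}$ and a family of realizable $\{0,1\}$-labeled samples $S$, each satisfying*
$$\mathrm{fat}(\mathcal F|_S,\gamma)\le C\ln^2k,$$
*such that no $(k,b)$-scheme is $\alpha$-approximate on all of them for any $\alpha<1/2$.*

We use the samples of Section 3 with a different confidence factor. Only one bag has to be controlled at a time, so the rule may use a large amount of memory. What matters is that its output has a short description.

Set
$$\delta=\frac{\varepsilon}{2\tau},\qquad r^*=\Bigl\lceil\frac1\delta\ln\frac{\tau(k+2)^\tau}{\varepsilon}\Bigr\rceil,\qquad L=\omega.$$
The algorithm below reads from a sequence of independent geometric variables $R$, with $\Pr[R\ge i]=(1-\delta)^i$ for integers $i\ge0$.

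> **Algorithm 1.** *Input:* sets $U_1,\dots,U_t$ of at most $k+1$ vertices each.
>
> Each layer $j\in[\tau]$ has a *pool* $P_j$ and possibly a *token* $(y_j,r_j)$.
>
> **Draw($j$).** If $P_j=\emptyset$, layer $j$ gets no token. Otherwise, let $y_j$ be the first vertex of $P_j$, in a fixed order, such that no $y\in P_j$ satisfies $y_j\prec_{r^*}y$. It exists by (C2). Set $r_j=\min(R,r^*)$, using the next unread variable.
>
> **Step 1.** For each $j$, set $P_j=U_1$ and run Draw($j$).
>
> **Step $i>1$.** Intersect every pool with $U_i$. A token *fails* if no $y\in U_i$ satisfies $y_j\preceq_{r_j}y$. If some token fails, take the least such layer $j$ and run Draw($j$). Then *reset* every layer $j'>j$: set $P_{j'}=U_i$ and run Draw($j'$).

Let $D_i(v)$ be the largest $j\in\{0,\dots,\tau\}$ such that, after step $i$, every token $(y,r)$ in layers $1,\dots,j$ satisfies $y\prec_rv$. Set $D_0=0$. Call step $i$ *safe* if, after it, every token $(y,r)$ has $r\ge2$ and $y\preceq_{r-2}y'$ for some $y'\in U_i$.

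**Lemma 10.** *For every fixed input:*

1. *If $v\in U_{\beta+1}\cap\dots\cap U_t$, then $D_t(v)\in\{D_\beta(v),D_\beta(v)+1\}$.*
2. *Each fixed step is safe with probability at least $1-2\varepsilon$.*

*Proof.* (1) If $\beta=0$, then $v$ stays in $P_1$ throughout, so $D_t(v)=0$. Otherwise put $D=D_\beta(v)$. The presence of $v$ prevents the tokens in layers up to $D$ from failing, so these layers never change.

The value at $v$ can rise only when layer $D+1$ is redrawn. If it rises, then $v$ prevents any further change in layers up to $D+1$. Layer $D+2$, if there is one, has just been reset to a pool containing $v$, and it is never reset again. Thus it always has a token, and this token never satisfies $y\prec_rv$. The value stays at $D+1$.

(2) A token can fail only when its own vertex has left the pool. So a layer is drawn at most $k+2$ times from one reset to the next. By induction, layer $j$ is drawn at most $(k+2)^j$ times in all, however long the input is. By the choice of $r^*$, with probability at least $1-\varepsilon$ no variable that is read exceeds $r^*$.

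Now condition on which layers were drawn at each step up to $i$. This determines the pools and the vertices of all tokens, and imposes a separate condition on each variable. For a current token, the condition is $R\ge r_0$. Here $r_0$ is the least radius that passes all the tests since the token was drawn. In particular, $y\preceq_{r_0}y'$ for some $y'\in U_i$.

By memorylessness, $R\ge r_0+2$ with conditional probability at least $1-2\delta$. A union bound over the layers gives a total failure probability of at most $\varepsilon+2\delta\tau=2\varepsilon$. ∎

**The class.** Given $g$, $v$ and $a$, consider the inclusion-minimal cuts. Put $U$ before $U'$ if every route meets $U$ no later than it first meets $U'$. Suppose that this is a linear order, that all these cuts have at most $k+1$ vertices, and that there is a guess $\lambda$. Run Algorithm 1 on the ordered cuts, and let $D$ be the final value at $v$. Set
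$$F_g(v,u)=(1-D/\tau)\cdot\lambda\langle u\rangle.$$
In all other cases, set $F_g(v,u)=0$. We use the same geometric sequence for every $v$, and define $f_g=\mathbb E\,F_g$, averaging also over $a\sim\mu$. If $v\in B(g)$, there are no cuts and $D=0$. Hence $f_g$ realizes $S_g$.

*Proof of Theorem 9.* By Lemma 2, it suffices to bound the dimension on each sample $S_{g^*}$. Fix a set $Z$ of $m=\lceil C\ln^2k\rceil$ of its points, and fix $g\in\Gamma$. Apply Lemma 4 to $g$, $g^*$ and the vertices of $B(g^*)$.

*A single run serves the whole bag.* For each $a$, choose a clique tree in which the path $B_0=B(g),\dots,B_t=B(g^*)$ is as short as possible. The sets $U_i$ are then pairwise incomparable. Indeed, suppose $U_i\subseteq U_j$ with $i<j$. Replacing the edge $B_{i-1}B_i$ by $B_{i-1}B_j$ gives a clique tree with a shorter path. The other inclusion is symmetric.

By Lemma 5(1), the minimal cuts of a faithful pair $(g,v)$ are therefore exactly $U_1,\dots,U_{\beta(v)}$. They occur in this order. For $i<j$, every route meets $U_i$ no later than $U_j$. Also, for $y\in U_i\setminus U_j$, minimality gives a route meeting $U_i$ only at $y$, and this route meets $U_j$ strictly later. Hence, for a faithful pair with a guess,
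$$F_g(v,u)=\bigl(1-D_{\beta(v)}(v)/\tau\bigr)\cdot\lambda_v(g_{\beta(v)})\langle u\rangle,$$
where all values come from one run on $U_1,\dots,U_t$.

*Approximation.* Let $v_0$ be the flipped vertex with least $i(v_0)$, if there is one. Define $q=F_g$ over $v_0$, and elsewhere define
$$q(v,u)=\bigl(1-D_t(v)/\tau\bigr)\cdot\lambda_v(g^*)\langle u\rangle.$$
Consider a faithful pair with $v\ne v_0$. There are three cases.

- *There is a guess and $v$ is not flipped.* Then $|F_g-q|\le1/\tau$ by Lemma 10(1).
- *There is no guess.* The next-to-last vertices form a cut inside the minimal cut $U_{\beta(v)}$, so they are all of it. Thus $y\prec_1v$ for every $y\in U_{\beta(v)}$. If step $\beta(v)$ is safe, then $D_{\beta(v)}(v)=D_t(v)=\tau$, and both functions vanish.
- *There is a guess and $v$ is flipped.* Suppose step $i(v_0)$ is safe. By Lemma 5(3), every token $(y,r)$ at that step satisfies $y\preceq_{r-1}v_0$. So no token fails afterwards. Since $v_0\prec_1v$ and $\beta(v)\ge i(v_0)$, we again get $D_{\beta(v)}(v)=D_t(v)=\tau$.

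Lemmas 4 and 10(2) now give, at every $z\in Z$,
$$\mathbb E\,|F_g(z)-q(z)|\le\varepsilon+2(\varepsilon+2\varepsilon)=7\varepsilon.$$

*Counting.* By (C3), the effect of a layer on $Z$ has at most $2+(r^*+1)mk^{r^*+1}$ possibilities. Either it has no token, or its token is related to no vertex of $Z$, or we specify a radius and a type. By (D), the vertex $v_0$ contributes at most $1+3(\tau+1)m$ possibilities. So every $q|_Z$ belongs to one family $\mathcal P$, independent of $g$, with
$$\ln|\mathcal P|=O_\gamma(\ln^2k+\ln m).$$
For $C$ large enough, this is at most $\varepsilon^2m/2$. If $Z$ were $2\gamma$-shattered, (1) would give $2\gamma m\le8\varepsilon m$, which is false. ∎

## 6 Open Problems

**Open Problem: Polynomial compression for the $\ell_\infty$ loss.** For fixed $\alpha$, does every class have an $\alpha$-approximate scheme of size polynomial in its fat-shattering dimension at some scale depending only on $\alpha$? By Theorem 6, the exponent would be at least 2. By Theorem 9, a proof would have to use the dimension bound outside the sample.

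**Open Problem: From fat-shattering dimension to pseudo-dimension.** Does Theorem 6 hold with pseudo-dimension in place of fat-shattering dimension? Thresholding at $1/2$ would then refute the binary sample compression conjecture. Our proof does not give this, because it averages functions and tolerates small errors that may have high combinatorial complexity.

## Appendix A: Auxiliary Proofs for Section 3

We use a standard observation about graphs. Take two disjoint connected vertex sets with no edge between them. If two nonadjacent vertices outside them each have neighbors in both, then shortest connections through the two sets form an induced cycle of length at least 4.

Suppose a graph has cliques of size at most $\omega$ and no induced cycle of length between 4 and $2a$. By the observation, the second vertices of the induced $u$–$v$ paths with at most $a$ edges form a clique. By induction, there are at most $\omega^a$ such paths. Their union $J_a(u,v)$ therefore has at most $(a+1)\omega^a$ vertices.

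**Lemma 11.** *In a possibly infinite chordal graph with cliques of size at most $\omega$, any two vertices $u,v$ are joined by only finitely many induced paths.*

*Proof.* Suppose not. The initial segments of these paths form a finitely branching tree. By König's lemma, there is an infinite sequence $y_0,y_1,\dots$ whose initial segments all extend to induced $u$–$v$ paths.

Let $C_i$ be the component of $v$ after deleting $y_0,\dots,y_i$ and their neighbors. These sets decrease strictly, since $y_{i+2}\in C_i\setminus C_{i+1}$. By the observation, the outside neighbors of $C_i$ form a clique.

Let $C_\infty$ be the component of $v$ in $\bigcap_iC_i$. Each outside neighbor of $C_\infty$ is an outside neighbor of $C_i$ for all large $i$. So these neighbors form a clique, and there are finitely many of them. For large $i$, none of them lies in the connected set $C_i$. Hence $C_i=C_\infty$ for all large $i$, contradicting strict decrease. ∎

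**Lemma 12 (Pták [20]).** *Let $\mathcal I$ be a family of finite subsets of $\mathbb N$ that is closed under taking subsets. Suppose no infinite set has all its finite subsets in $\mathcal I$. Then, for every $\theta>0$, some finitely supported distribution $\mu$ on $\mathbb N$ satisfies $\mu(I)\le\theta$ for all $I\in\mathcal I$.*

*Proof of Lemma 4.* Put $\Lambda(a)=4L^2\omega\bigl((a+1)\omega^a\bigr)^2$. Call $a$ *bad* for $(u,v)$ if some induced path from $\{u\}\cup J_a(u,v)$ to $v$ has length in $(a,\Lambda(a)]$.

Let $\mathcal I$ consist of the empty set and the finite sets $I$ with the following property. Some graph with cliques of size at most $\omega$, and no induced cycle of length between 4 and $\max I$, has a pair for which every $a\in I$ is bad. This family is closed under taking subsets.

Suppose an infinite set has all its finite subsets in $\mathcal I$. Each condition above is first-order in the language of graphs with two named vertices. By the compactness theorem [15], some chordal graph with cliques of size at most $\omega$ has a pair $(u,v)$ with infinitely many bad horizons. But by Lemma 11, only finitely many vertices lie on induced $u$–$v$ paths, and each has only finitely many induced paths to $v$. This is a contradiction.

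So Lemma 12 applies. Take $\mu$ for $\theta=\varepsilon/\omega$, and let $N=\Lambda(a_{\max})$, where $a_{\max}$ is the largest horizon in its support.

Given the group elements and vertices, let $A_a$ be induced by:

- the given bags and vertices;
- the sets $J_a(u,v)$, for $u$ in a given bag and $v$ a given vertex;
- the sets $J_a(y,v)$, for $y$ in one of these sets $J_a(u,v)$.

This graph has at most $\Lambda(a)\le N$ vertices, so it is chordal by Lemma 3. It contains every relevant induced path with at most $a$ edges. If it contains a longer one for $(g,v)$, then $a$ is bad for $(u,v)$ for some $u\in B(g)$. A union bound over the $\omega$ vertices of $B(g)$ shows that this has probability at most $\varepsilon$. ∎
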